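# On the maximal information divergence from a quantum exponential family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every exponential (Gibbs) family of dimension $d$ on a quantum system with $N$ levels is shown to have information divergence at least $\ln\frac{N(N+1)}{N+d+1}$ from some state. For $d\geqslant N$ this is, up to $\ln 2$, twice the bound that follows from the known rank bound on maximizers. For even $N$ it is attained by the quaternionic states. Convex exponential families come within $\ln 3$ of it for all $N$ and $d$, and within $o(1)$ when $N\ll d\ll N^2$. If the family contains the maximally mixed state, all global maximizers of the divergence have entropy at most $\ln(1+\frac{d}{N+1})$. Up to the additive constant $\ln\frac e2$, the lower bound extends to every estimator of the state that uses only $d$ fixed expectation values.

*AMS Mathematics Subject Classification.* Primary 94A17, 81P45; secondary 62B10, 90C22.

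*Key words and phrases.* Relative entropy, exponential family, Gibbs state, maximum entropy inference, rank bound.

## 1. Introduction

Let $\mathcal A$ be the algebra of complex block-diagonal $N\times N$ matrices with blocks of sizes $k_b$, $b\in B$. Its Hermitian elements form a real space $\mathcal A_h$ of dimension $a=\sum_b k_b^2$, equipped with the Hilbert–Schmidt norm $\|\cdot\|$. A state is a positive semidefinite $\rho\in\mathcal A_h$ of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\ln\rho$, and its information divergence from a state $\sigma$ is $D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. In the *classical case* all blocks have size one, and the states are the probability measures on $N$ points. In the *quantum case* there is a single block.

Fix a positive definite $\nu\in\mathcal A_h$ and a subspace $H\subseteq\mathcal A_h$ of dimension $d+1$ that contains the identity $\mathbb 1$. The exponential family $\mathcal E=\mathcal E_{\nu,H}$, of dimension $d$, consists of the states

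$$\sigma_u=e^{-\Lambda(u)}\exp(\ln\nu+u),\qquad \Lambda(u)=\ln\operatorname{tr}\exp(\ln\nu+u),\qquad u\in H .$$

The function $D(\rho\|\mathcal E)=\inf_{u\in H}D(\rho\|\sigma_u)$ is upper semicontinuous in $\rho$. It therefore has a maximum over the states, denoted by $\overline D(\mathcal E)$. This number is the worst-case error of $\mathcal E$ as a model.

Maximization of $D(\cdot\|\mathcal E)$ was proposed by Ay [1]. In the classical case, Matúš and Ay [9] solved the problem for convex exponential families. They also showed that the local maximizers for any family are supported by at most $d+1$ points. Rauh [13, Theorem 28] proved

$$\overline D(\mathcal E)\geqslant\ln\frac N{d+1}\tag{1}$$

and found that convex families attain the bound when $d+1$ divides $N$. Thus, the support bound accounts for the best approximation possible with $d$ parameters. For the use of (1) with neural networks see [10].

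The quantum problem was taken up in [14, 15]. It includes the maximization of many-party correlations that are not determined by few-party marginals [8]. The counterpart of the support bound says that local maximizers have rank at most $\sqrt{d+1}$, see [15, Section 6], and is a form of the Barvinok–Pataki bound [2, 12]. Decomposing $\mathbb 1/N$ into states of such rank with the same expectations of $H$ gives

$$\overline D(\mathcal E)\geqslant\ln N-\tfrac12\ln(d+1).\tag{2}$$

This leaves open whether, for instance, $2^n$ well-chosen parameters can halve the worst-case error on $n$ qubits.

The main result below is that in the quantum case

$$\overline D(\mathcal E)\geqslant\ln\frac{N(N+1)}{N+d+1}\tag{3}$$

for all $\nu$ and $H$. Hence $2^n$ parameters reduce the error $n\ln2$ of the one-point family $\{\mathbb 1/N\}$ by less than one bit. Proposition 2 of Section 3 gives an inequality for every algebra $\mathcal A$ that contains both (1) and (3). The convex families of Section 2 show that (3) is optimal up to $\ln3$. They also show that it is asymptotically exact for $d\ll N$ and for $N\ll d\ll N^2$, see Corollary 3. The exact optimum for all pairs $N,d$ is not determined here.

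Proposition 3 of Section 4 supplies a replacement for the rank bound that does give the right order. The maximally mixed state is a mixture of states that share its expectations of $H$ and whose eigenvalues are concentrated, on average, on about $1+d/N$ levels. As a consequence, no estimator based on these expectations improves on (3) by more than $\ln\frac e2$.

For spaces $H$ spanned by Pauli strings and $\nu=\mathbb 1$, estimates of the order of (3) follow from the Gilbert–Varshamov argument for stabilizer codes [4]. A general $H$ has no such group structure, and the proofs here are variational. They use two known ideas: counting dimensions in second-order optimality conditions, as in the analysis of low-rank semidefinite programs [3], and the form of the Hessian of a linear function on a unitary orbit [5]. The additional step is to reward the ordered eigenvalues by suitable weights. The Morse index at a maximizer then controls the whole spectrum of its projection to the family.

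## 2. Convex families of invariant states

The upper bounds come from the following known observation, cf. [6, 7]. Its short proof is included.

**Proposition 1.** *Let $\Gamma$ be a finite group of linear transformations of $\mathcal A_h$, each of the form $X\mapsto UXU^*$ or $X\mapsto UX^{\top}U^*$ with $U$ unitary, and let $H$ be the space of its fixed points. Then $\mathcal E_{\mathbb 1,H}$ is the convex set of positive definite states in $H$, and $\overline D(\mathcal E_{\mathbb 1,H})\leqslant\ln|\Gamma|$.*

*Proof.* The elements of $\Gamma$ preserve spectra and the scalar product, and they commute with $\exp$ and $\ln$. This gives the first assertion.

Let $T\rho$ be the average of a state $\rho$ over $\Gamma$. For $\sigma\in\mathcal E_{\mathbb 1,H}$ one has $\operatorname{tr}\rho\ln\sigma=\operatorname{tr}T\rho\ln\sigma$, so

$$D(\rho\|\sigma)=S(T\rho)-S(\rho)+D(T\rho\|\sigma).$$

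The last term has infimum zero. The entropy of a mixture of $|\Gamma|$ states exceeds their mean entropy by at most $\ln|\Gamma|$, see [11, Theorem 11.10]. Thus $S(T\rho)-S(\rho)\leqslant\ln|\Gamma|$. $\square$

**Example 1.** Let $m$ be a positive integer. Let $U$ be diagonal, with entries that run cyclically through the $m$-th roots of unity in each block. Conjugation by $U$ generates a group of order at most $m$. Its fixed points are the matrices whose entries $(i,j)$ within a block vanish unless $i\equiv j \pmod m$. The resulting convex family has $\overline D\leqslant\ln m$ and

$$\dim H\leqslant\sum_b k_b\Big\lceil\frac{k_b}m\Big\rceil\leqslant\frac am+N\Big(1-\frac1m\Big).$$

**Example 2.** In the quantum case with $N=2n$, consider the involution $X\mapsto JX^\top J^*$ where $J=\left(\begin{smallmatrix}0&\mathbb 1\\-\mathbb 1&0\end{smallmatrix}\right)$. Its fixed points are the matrices $\left(\begin{smallmatrix}x&y\\y^*&x^\top\end{smallmatrix}\right)$ with $x$ Hermitian and $y^\top=-y$, that is, the quaternionic Hermitian matrices of order $n$. The family of positive definite quaternionic states has $\overline D\leqslant\ln2$ and $\dim H=N(N-1)/2$.

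## 3. Bounding the maximal divergence

For a positive integer $k$ and real $t\geqslant1$ let

$$\varphi(k,t)=\frac kt+2\sum_{i\geqslant1}\max\{k-it,0\}.$$

**Proposition 2.** *Every exponential family $\mathcal E=\mathcal E_{\nu,H}$ in $\mathcal A$ satisfies*

$$\dim H\geqslant\sum_{b\in B}\varphi\big(k_b,\,e^{\overline D(\mathcal E)}\big).$$

The proof rests on a lemma that is used again in Section 4. Let $H_0$ be the traceless part of $H$, of dimension $d$, and let $\Pi$ be the orthogonal projection of $\mathcal A_h$ onto $H_0$. Consider a continuous function $F$ on the states, a constant $C\geqslant 0$ and matrices $W_\rho\in\mathcal A_h$ such that

$$F(\rho')\geqslant F(\rho)+\operatorname{tr}W_\rho(\rho'-\rho)-C\,\|\Pi(\rho'-\rho)\|^2\tag{4}$$

for all states $\rho,\rho'$.

For each block fix an integer $1\leqslant r_b\leqslant k_b$ and real weights $g_{b,1}>\dots>g_{b,r_b}$. Call a state *admissible* if, for every $b$, its block $b$ has rank at most $r_b$. If the eigenvalues of this block are $p_{b,1}\geqslant p_{b,2}\geqslant\dots$, put

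$$G(\rho)=\sum_b\sum_{i\leqslant r_b}g_{b,i}\,p_{b,i}.$$

The function $G$ is continuous on the compact set of admissible states. By the rearrangement inequality, the sum does not increase when the first $r_b$ eigenvalues of each block are taken in another order.

**Lemma 1.** *There is an admissible state $\rho$ that commutes with $W=W_\rho$ and has the following properties. In each block take an orthonormal basis of common eigenvectors. Denote the eigenvalues of $\rho$ by $p_{b,1}\geqslant\dots\geqslant p_{b,k_b}$ and the corresponding eigenvalues of $W$ by $w_{b,1},\dots,w_{b,k_b}$. Let $s_b$ be the rank of block $b$ of $\rho$, and put*

$$c=\operatorname{tr}W\rho+G(\rho),\qquad \ell_{b,j}=\big|\{i\leqslant s_b\colon w_{b,i}<w_{b,j}\}\big|.$$

*Then*

1. *$w_{b,i}+g_{b,i}=c$ for $i\leqslant s_b$;*
2. *$w_{b,j}+g_{b,\ell+1}\leqslant c$ whenever $\ell=\ell_{b,j}<r_b$;*
3. *$\sum_b s_b+2\sum_{b,j}\ell_{b,j}\leqslant d+1$.*

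*Proof.* Among the maximizers of $F+G$ over the admissible states, choose $\rho$ of the least rank. By (4), every admissible $\rho'$ satisfies

$$\operatorname{tr}W\rho'+G(\rho')\leqslant c+C\,\|\Pi(\rho'-\rho)\|^2.\tag{5}$$

Take $\rho'=e^{\theta A}\rho e^{-\theta A}$ with $A\in\mathcal A$ skew-Hermitian and $\theta$ real. Then $G(\rho')=G(\rho)$, and the terms of (5) that are linear in $\theta$ give $\operatorname{tr}A[\rho,W]=0$. Hence $[\rho,W]=0$.

Let $\psi_{b,j}$ be the common eigenvectors, ordered as in the statement. For $i\leqslant r_b$ and $0<\theta<1$ the state $\rho'=(1-\theta)\rho+\theta\,\psi_{b,i}\psi_{b,i}^*$ is admissible, and $G(\rho')\geqslant(1-\theta)G(\rho)+\theta g_{b,i}$. Letting $\theta\downarrow 0$ in (5),

$$w_{b,i}+g_{b,i}\leqslant c,\qquad i\leqslant r_b.\tag{6}$$

The average of the left-hand sides with the weights $p_{b,i}$ equals $c$. This proves the first assertion, and it shows that $w_{b,1}<\dots<w_{b,s_b}$.

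Inequality (6) holds for every ordering of the eigenvectors that keeps the numbers $p_{b,j}$ nonincreasing. This has two consequences. First,

$$p_{b,1}>\dots>p_{b,s_b}>0.\tag{7}$$

Indeed, if $p_{b,i}=p_{b,i+1}>0$, interchanging the two vectors gives $w_{b,i+1}+g_{b,i}\leqslant c=w_{b,i+1}+g_{b,i+1}$, which is impossible. Second, if $s_b<r_b$, any $\psi_{b,j}$ with $j>s_b$ can be moved to the position $s_b+1$, so that $w_{b,j}+g_{b,s_b+1}\leqslant c$.

Now let $\ell=\ell_{b,j}<r_b$. If $\ell<s_b$, then $w_{b,j}\leqslant w_{b,\ell+1}=c-g_{b,\ell+1}$. If $\ell=s_b$, then $j>s_b$ and the second consequence applies. This proves the second assertion.

For the third assertion, call $(b,i,j)$ *ascending* if $i\leqslant s_b$ and $w_{b,i}<w_{b,j}$. There are $\sum_{b,j}\ell_{b,j}$ such triples. Each of them has $j>i$, and so $p_{b,i}>p_{b,j}$ by (7). In the basis $\psi_{b,j}$, consider the pairs $(A,\delta)$ where

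- $A\in\mathcal A$ is skew-Hermitian, with nonzero entries in block $b$ only at the positions $(i,j)$ and $(j,i)$ of ascending triples;
- $\delta$ is real, diagonal and traceless, with $\delta_{b,i}=0$ for $i>s_b$.

These pairs form a real space of dimension $2\sum_{b,j}\ell_{b,j}+\sum_bs_b-1$. If this number exceeds $d$, then some nonzero pair satisfies $\Pi([A,\rho]+\delta)=0$. For small $|\theta|$ the state

$$\rho_\theta=e^{\theta A}(\rho+\theta\delta)e^{-\theta A}$$

is admissible, and $\Pi(\rho_\theta-\rho)=O(\theta^2)$. By (7), $G(\rho_\theta)=G(\rho)+\theta\sum g_{b,i}\delta_{b,i}$. By the first assertion, $\sum(w_{b,i}+g_{b,i})\delta_{b,i}=c\operatorname{tr}\delta=0$. Since $W$, $\rho$ and $\delta$ are diagonal, expansion of the exponentials gives

$$\operatorname{tr}W\rho_\theta+G(\rho_\theta)=c+\theta^2\sum|A_{b,ij}|^2\,(p_{b,i}-p_{b,j})(w_{b,j}-w_{b,i})+O(\theta^3),$$

where the sum runs over the ascending triples. The right-hand side of (5) is $c+O(\theta^4)$. Hence $A=0$.

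Thus $\delta\neq0$ and $\Pi\delta=0$. Let $\theta>0$ be the largest number such that $\rho+\theta\delta$ is positive semidefinite. This state is admissible and has smaller rank than $\rho$. By (4) and rearrangement,

$$(F+G)(\rho+\theta\delta)\geqslant(F+G)(\rho)+\theta\sum(w_{b,i}+g_{b,i})\delta_{b,i}=(F+G)(\rho).$$

This contradicts the choice of $\rho$, and the third assertion follows. $\square$

*Proof of Proposition 2.* Since $\varphi$ is continuous in $t$, it suffices to prove $d+1\geqslant\sum_b\varphi(k_b,t)$ for every $t>e^{\overline D(\mathcal E)}$. In particular, $t>1$.

The infimum that defines $D(\rho\|\mathcal E)$ need not be attained, so it is first regularized. For $\varepsilon>0$ let

$$f_\rho(u)=-\operatorname{tr}\rho\ln\sigma_u+\varepsilon\|u\|^2,\qquad F_\varepsilon(\rho)=\min_{u\in H_0}f_\rho(u).$$

The first term of $f_\rho$ is nonnegative, so the minimum can be taken over a ball independent of $\rho$. Hence $F_\varepsilon$ is continuous. As $\varepsilon\downarrow0$, the functions $F_\varepsilon-S$ decrease pointwise to $D(\cdot\|\mathcal E)$. The open sets $\{F_\varepsilon-S<\ln t\}$ therefore increase and cover the compact set of states. Fix $\varepsilon$ such that $F=F_\varepsilon$ satisfies

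$$F(\rho)-S(\rho)<\ln t\qquad\text{for all states }\rho.\tag{8}$$

Let $u$ minimize $f_\rho$ and put $W_\rho=-\ln\sigma_u$. Convexity of $\Lambda$ implies $f_\rho(v)\geqslant F(\rho)+\varepsilon\|v-u\|^2$ for $v\in H_0$. For a state $\rho'$ and $X=\rho'-\rho$,

$$f_{\rho'}(v)=f_\rho(v)+\operatorname{tr}W_\rho X-\operatorname{tr}X(v-u)\geqslant F(\rho)+\operatorname{tr}W_\rho X-\frac{\|\Pi X\|^2}{4\varepsilon}.$$

Thus (4) holds.

The weights are chosen as logarithms of arithmetic progressions:

$$n_b=\Big\lfloor\frac{k_b}t\Big\rfloor,\qquad r_b=n_b+1,\qquad x_b=n_b+\frac1{2t},\qquad g_{b,i}=\ln(x_b+1-i).$$

Here $r_b\leqslant k_b$ because $t>1$, and $x_b+1-i>0$ for $i\leqslant r_b$. Let $\rho$ be given by Lemma 1, and let $\sigma=\sigma_u=e^{-W}$ be the corresponding member of $\mathcal E$. Its eigenvalues are $q_{b,j}=e^{-w_{b,j}}$. With $\lambda=e^{-c}$, the first two assertions of the lemma read

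$$q_{b,i}=\lambda(x_b+1-i)\quad\text{for }i\leqslant s_b,\qquad q_{b,j}\geqslant\lambda(x_b-\ell_{b,j})\quad\text{for all }j.$$

In the case $\ell_{b,j}=r_b$, which the lemma does not cover, the inequality holds because $x_b<r_b$. Summing over $b$ and $j$,

$$1\geqslant\lambda\Big(\sum_bx_bk_b-\sum_{b,j}\ell_{b,j}\Big).\tag{9}$$

The states $\rho$ and $\sigma$ commute, so (8) and the log-sum inequality give

$$\ln t>F(\rho)-S(\rho)\geqslant D(\rho\|\sigma)\geqslant-\ln\sum_b\sum_{i\leqslant s_b}q_{b,i}.$$

Equivalently,

$$1<\frac{t\lambda}2\sum_bs_b(2x_b+1-s_b).\tag{10}$$

Eliminating $\lambda$ from (9) and (10), and using the third assertion of the lemma,

$$\begin{aligned}d+1&\geqslant\sum_bs_b+2\sum_{b,j}\ell_{b,j}\\&>\sum_b\big[s_b+2x_bk_b-t\,s_b(2x_b+1-s_b)\big]\\&=\sum_b\Big[\frac{k_b}t+2n_bk_b-t\,s_b(2n_b+1-s_b)\Big].\end{aligned}$$

For integers $s$ and $n$ one has $s(2n+1-s)\leqslant n(n+1)$. The last bracket is therefore at least

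$$\frac{k_b}t+2n_bk_b-t\,n_b(n_b+1)=\varphi(k_b,t).\qquad\square$$

Since $\varphi(k,t)\geqslant k/t$, Proposition 2 implies (1) for every algebra. If $\eta$ is the fractional part of $k/t$, a direct computation gives

$$\varphi(k,t)=\frac{k(k+1)}t-k+t\,\eta(1-\eta).$$

Omitting the last term yields the following bound.

**Corollary 1.** *Every exponential family $\mathcal E$ of dimension $d$ in $\mathcal A$ satisfies*

$$\overline D(\mathcal E)\geqslant\ln\frac{a+N}{d+1+N}.$$

*In particular, (3) holds in the quantum case.*

Equality in (3) occurs for the one-point family $\{\mathbb 1/N\}$, for the family of all positive definite states, and for the family of Example 2. Combining Corollary 1 with the two examples determines how many parameters are needed for the accuracy $\ln m$, up to an error smaller than $N$.

**Corollary 2.** *For a positive integer $m$, the least dimension of a space $H$ such that $\overline D(\mathcal E_{\nu,H})\leqslant\ln m$ for some $\nu$ differs from $a/m$ by at most $N(1-1/m)$. In the quantum case with $N$ even and $m=2$, this least dimension equals $N(N-1)/2$.*

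The classical counterpart of the last assertion is [13, Theorem 19].

In the quantum case, let $D_{N,d}$ be the infimum of $\overline D(\mathcal E)$ over the exponential families of dimension at most $d$, where $0\leqslant d\leqslant N^2-1$.

**Corollary 3.** *For all such $N$ and $d$,*

$$0\leqslant D_{N,d}-\ln\frac{N(N+1)}{N+d+1}<\ln3.$$

*The difference tends to zero if $d/N\to0$, and also if $d/N\to\infty$ while $d/N^2\to0$. The upper bounds are achieved by convex families.*

*Proof.* The left inequality is (3). Put $y=(d+1)/N$, $h=\max\{1,\lfloor y\rfloor\}$ and $m=\lceil N/h\rceil$. If $y\geqslant1$, the family of Example 1 has $\dim H\leqslant Nh\leqslant d+1$. If $y<1$, take the one-point family $\{\mathbb 1/N\}$. In both cases $D_{N,d}\leqslant\ln m$, so the exponential of the difference is at most

$$\frac{N+h-1}{h}\cdot\frac{1+y}{N+1}.$$

For $h=1$ this is less than $1+y<3$. For $h\geqslant2$ it is less than

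$$\Big(1+\frac{h-2}{N+1}\Big)\Big(1+\frac2h\Big)<1+\frac2h+\frac hN\leqslant3.$$

The same estimates give the two limits. $\square$

In the classical case the support bound of [9] limits the entropy of a maximizer to $\ln(1+d)$. For global maximizers in the quantum case, $d$ can be divided by $N+1$.

**Corollary 4.** *In the quantum case, if $\mathcal E$ has dimension $d$ and contains $\mathbb 1/N$, then every global maximizer $\rho$ of $D(\cdot\|\mathcal E)$ satisfies*

$$S(\rho)\leqslant\ln\Big(1+\frac d{N+1}\Big).$$

*Proof.* One has $\overline D(\mathcal E)=D(\rho\|\mathcal E)\leqslant D(\rho\|\mathbb 1/N)=\ln N-S(\rho)$. Now apply (3). $\square$

For a family on $n$ qubits that contains the maximally mixed state and has polynomially many parameters, the entropy of every global maximizer is thus exponentially small in $n$. The rank bound gives only $O(\ln n)$.

## 4. Decomposing states

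This section concerns the quantum case. Two states are called *$H$-equivalent* if they give the same expectation to every $u\in H$. For a state $\rho$ with eigenvalues $p_1\geqslant\dots\geqslant p_N$ let

$$\mu(\rho)=\sum_i(i-1)\,p_i .$$

This quantity vanishes exactly on the pure states, and it equals $(r-1)/2$ on a normalized projection of rank $r$.

**Proposition 3.** *Let $H\ni\mathbb 1$ have dimension $d+1$, and let $\tau$ be a state with largest eigenvalue $\tau_{\max}$. Then $\tau$ is a finite mixture $\sum_\alpha t_\alpha\rho_\alpha$ of states $H$-equivalent to $\tau$ such that*

$$\sum_\alpha t_\alpha\,\mu(\rho_\alpha)\leqslant\frac{d\,\tau_{\max}}2 .$$

*Proof.* Put $\kappa=d\,\tau_{\max}/2$, and let $L$ be the compact set of states $H$-equivalent to $\tau$. It is shown first that for every Hermitian $Y$ some $\rho\in L$ satisfies

$$\operatorname{tr}Y(\rho-\tau)-\mu(\rho)\geqslant-\kappa.\tag{11}$$

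For $C>0$ the function $F(\rho)=\operatorname{tr}Y\rho-C\|\Pi(\rho-\tau)\|^2$ satisfies (4), with equality, for $W_\rho=Y-2C\,\Pi(\rho-\tau)$. Apply Lemma 1 with $r=N$ and $g_i=1-i$, omitting the block index. Then $G=-\mu$.

Each $\ell_j$ is less than $N$, so the second assertion of the lemma gives $w_j\leqslant c+\ell_j$. The third gives $\sum_j\ell_j\leqslant d/2$. The diagonal entries $\tau_{jj}$ of $\tau$ in the common eigenbasis are nonnegative, sum to one and do not exceed $\tau_{\max}$. Hence

$$\operatorname{tr}W\tau=\sum_jw_j\tau_{jj}\leqslant c+\kappa=\operatorname{tr}W\rho-\mu(\rho)+\kappa.$$

This rewrites as

$$\operatorname{tr}Y(\rho-\tau)-\mu(\rho)-2C\,\|\Pi(\rho-\tau)\|^2\geqslant-\kappa.$$

As $C\to\infty$, the states $\rho$ obtained in this way satisfy $\Pi(\rho-\tau)\to0$. Any of their limit points belongs to $L$ and satisfies (11).

Let $K$ be the convex hull of the set $\{(\rho,y)\colon\rho\in L,\ y\geqslant\mu(\rho)\}$. It is closed, being the sum of a compact convex set and a ray. The proposition asserts that $(\tau,\kappa)\in K$. Otherwise, by separation, there are a Hermitian $Y$ and a real $\beta$ such that

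$$\operatorname{tr}Y\rho-\beta y<\operatorname{tr}Y\tau-\beta\kappa\qquad\text{for all }(\rho,y)\in K.$$

Taking $\rho=\tau$ and $y$ large shows that $\beta>0$. After scaling to $\beta=1$, the inequality contradicts (11). $\square$

**Example 3.** The factor $\frac12$ in Proposition 3 cannot be lowered. For $1\leqslant s<N$, let $H$ be spanned by $\mathbb 1$ and the Hermitian matrices supported by the upper left $s\times s$ corner. Then $d=s^2$. In any state $H$-equivalent to $\tau=\mathbb 1/N$, this corner is $1/N$ times the identity. By interlacing, $p_i\geqslant1/N$ for $i\leqslant s$, and therefore

$$\mu\geqslant\frac{s(s-1)}{2N}=\Big(1-\frac1s\Big)\frac{d\,\tau_{\max}}2 .$$

The projection of a state to $\mathcal E_{\nu,H}$ depends only on its expectations of $H$. The last corollary shows that this dependence alone forces (3), up to an additive constant.

**Corollary 5.** *Let $H\ni\mathbb 1$ have dimension $d+1$, and let $\rho\mapsto\hat\rho$ be any mapping of states to states that is constant on the classes of $H$-equivalence. Then some state $\rho$ that is $H$-equivalent to $\mathbb 1/N$ satisfies*

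$$D(\rho\|\hat\rho)\geqslant\ln\frac{N^2}{N+d}-\ln\frac e2 .$$

*Proof.* Among the distributions on the nonnegative integers with mean $x$, the geometric one has the largest entropy. This entropy is

$$(1+x)\ln(1+x)-x\ln x=1+\int_x^{x+1}\ln z\,dz\leqslant1+\ln\big(x+\tfrac12\big).$$

Hence $S(\rho)\leqslant1+\ln(\mu(\rho)+\frac12)$ for every state $\rho$.

Decompose $\tau=\mathbb 1/N$ by Proposition 3. Concavity of the logarithm gives

$$\sum_\alpha t_\alpha S(\rho_\alpha)\leqslant1+\ln\frac{N+d}{2N}.$$

All the states $\rho_\alpha$ have the same image $\hat\tau$, and

$$\sum_\alpha t_\alpha D(\rho_\alpha\|\hat\tau)=\ln N-\sum_\alpha t_\alpha S(\rho_\alpha)+D(\tau\|\hat\tau)\geqslant\ln\frac{2N^2}{e\,(N+d)}.$$

At least one $\rho_\alpha$ has divergence from $\hat\tau$ no smaller than this average. $\square$

The families used in Corollary 3 provide estimators of this kind. Therefore, the least worst-case divergence with which a state of an $N$-level system can be reconstructed from $d\leqslant N^2-1$ fixed expectation values is $\ln\frac{N^2}{N+d}+O(1)$, uniformly in $N$ and $d$.
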